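# A Short Proof and a Correction of the Two-location Distribution-free Newsvendor Bound

Claude

*Autonomous unpublished manuscript*

Govindarajan, Sinha and Uichanco (2019) bound, in closed form, the expected cost of two identical newsvendors that hold equal stock and pool it. Their demands are real-valued, and only their common mean, common variance and correlation are known. We prove this bound from one algebraic identity and the Cauchy–Schwarz inequality, without duality. The equality case yields the six worst-case support points, and three independent coin flips yield a worst-case distribution whenever the bound is attainable. The same argument gives a necessary and sufficient condition for attainment. The sufficient condition in the 2019 working paper turns out to fail for some instances with negative correlation and expensive cross-location fulfillment. We give a counterexample, and prove attainment in every case in which it holds.

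*Key words:* newsvendor, inventory pooling, distribution-free optimization, moment bounds

---

## 1. Introduction

An online retailer with two warehouses can cover a shortage at one with stock from the other. The value of this flexibility depends on the joint distribution of demand, of which the retailer may know only the first two moments. It is then natural to plan against the worst distribution with those moments.

The main theorem of Govindarajan, Sinha and Uichanco (2019, Theorem 1), henceforth GSU, treats two identical locations that each hold $y$ units. It makes two assertions. The first is that the expected cost never exceeds an explicit function $\bar C(y)$. The second is that a six-point distribution attains $\bar C(y)$ whenever $\gamma(\nu^2+1)\ge 2$, where $\gamma$ and $\nu$ are constants recalled in Section 2.

We give a short proof that handles the bound and its attainment together. It also shows that the second assertion needs an amendment, as the following example illustrates.

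**Example 1.** Let the underage and overage costs be $p=16$ and $h=4$, and let the in-location and cross-location fulfillment costs be $s_0=0$ and $s=15$. Each demand has mean $100$ and standard deviation $5$, and their correlation is $-0.8$. Then $\gamma=16/25$ and $\nu=3/2$, so $\gamma(\nu^2+1)=2.08\ge2$.

Take $y=103$, for which $\bar C(y)=64$. By Theorem 1 below, a distribution attaining this value must be concentrated on
$$(98,98),\quad(108,108),\quad(95.5,108),\quad(108,95.5),\quad(110.5,98),\quad(98,110.5).$$
The moments require $\mathbb E(\tilde d_1-\tilde d_2)^2=90$, so the four off-diagonal points have total probability $90/12.5^2=0.576$. Average demand is at least $101.75$ at these points and at least $98$ at the other two. Its mean is therefore at least $0.576\cdot101.75+0.424\cdot98=100.16$, whereas it must equal $100$. Hence no distribution attains the bound.

**Main Results and Contributions**

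All results concern two identical locations with equal inventory and real-valued demands, under the assumptions of Section 2.

1. We prove the GSU bound in its full generality. Apart from an affine term, the cost is a norm whose unit ball is a hexagon, and we compare this hexagon with an ellipse through its vertices.
2. We determine exactly when the bound is attained, and in each such case we construct a worst-case distribution on the six points. In all other cases the worst-case cost is strictly below the bound.
3. We show that the GSU condition suffices for attainment if the correlation is nonnegative or if $s-s_0\le p+h-s$. In general, attainment at every inventory level requires one further inequality, which we identify.

### 1.1. Literature Review

Scarf (1958) solved the single-location problem with known mean and variance. Gallego and Moon (1993) shortened his proof by writing the positive part through an absolute value and applying $\mathbb E|X|\le(\mathbb EX^2)^{1/2}$. Our proof is a two-dimensional version of their argument. The added ingredient is the choice of a Euclidean norm to replace the absolute value.

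The closest work is GSU, to whom the model, the formula $\bar C(y)$ and the six support points are due. Theirs is the only earlier proof we know of. It dualizes the moment problem, solves tangency equations between a quadratic and six planes, and optimizes over the resulting family of quadratics. It then solves a linear system for the probabilities, examines their signs in a separate lemma, and evaluates the primal objective. We need none of these steps. A journal version appeared as Govindarajan et al. (2021). We have not compared its statement and proof with those of the working paper, and our correction refers to the January 2019 text.

Several later papers study neighboring problems. Guo et al. (2023) solve a bivariate moment problem with nonnegative demands, for two-piece losses that depend on a single weighted sum of the demands. Foussoul and Goyal (2024) give approximation guarantees for many locations with uncorrelated demands. Fafe and Goyal (2026) assume a known distribution. For uniform shipping costs, their optimality conditions mix pooled and local terms with the weights that we call $\theta$ and $1-\theta$.

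### 1.2. Preliminaries

We write $\tilde{\mathbf D}=(\tilde d_1,\tilde d_2)$ for the random demand, $\mathbf D=(d_1,d_2)$ for a realization, and $\mathbb E_f$ for expectation under the distribution $f$. Inside an expectation, functions of $\mathbf D$ are evaluated at $\tilde{\mathbf D}$. A *random sign* takes values in $\{-1,1\}$. Its mean can be any number in $[-1,1]$.

## 2. The Model

The firm holds inventory $\mathbf y=(y,y)$. A unit of unmet demand costs $p$, and a leftover unit costs $h$. Serving a unit costs $s_0$ from its own location and $s$ from the other location. As in GSU, we assume throughout that
$$s_0<s<p+h.$$

Doing nothing costs $p(d_1+d_2)+2hy$. Each unit served saves $p+h-s$, and a unit served locally saves a further $s-s_0$. Serving locally first and then shipping as much as possible maximizes both savings at once. The cost is thus
$$C(\mathbf y,\mathbf D)=p(d_1+d_2)+2hy-(p+h-s)\min(d_1+d_2,2y)-(s-s_0)\sum_{j=1,2}\min(d_j,y).\tag{1}$$
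Following GSU, we use (1) for all $\mathbf D\in\Re^2$. We also allow any $y\in\Re$.

Fix $m\in\Re$, $\sigma>0$ and $\rho\in(-1,1)$. Let $\mathcal F^{m\sigma\rho}$ be the set of probability distributions on $\Re^2$ under which both demands have mean $m$ and variance $\sigma^2$, and their correlation is $\rho$. The worst-case expected cost is
$$G(y):=\sup_{f\in\mathcal F^{m\sigma\rho}}\mathbb E_f\big[C(\mathbf y,\tilde{\mathbf D})\big].$$

Put
$$K:=p+h-s_0,\qquad \theta:=\frac{p+h-s}{K}\in(0,1).$$
The two constants of GSU then take a simple form:
$$\gamma:=\frac{(p+h-s)(1+\rho)+s-s_0}{2(p+h)-s-s_0}=\frac{1+\theta\rho}{1+\theta},\qquad \nu:=\frac{3K-2(s-s_0)}{K}=1+2\theta.$$

Section 3 states the theorem and its consequences, and Section 4 concludes. The complete proof of the theorem is in Appendix A.1.

## 3. The Two-Location Problem

For an inventory level $y$, define
$$\Phi:=\sqrt{(y-m)^2+\gamma\sigma^2},\qquad t:=\frac{m-y}{\Phi}\in(-1,1),\qquad q:=\frac{(1-\rho)\sigma^2}{2(1+\theta)^2\Phi^2}>0.$$

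**Theorem 1.** *Let $s_0<s<p+h$, $\sigma>0$ and $\rho\in(-1,1)$.*

*(a) For every $y$,*
$$G(y)\le\bar C(y):=2s_0m-(p-h-s_0)(y-m)+(p+h-s_0)\sqrt{(y-m)^2+\gamma\sigma^2}.$$

*(b) Some $f\in\mathcal F^{m\sigma\rho}$ has expected cost $\bar C(y)$ if and only if*
$$q\le1\qquad\text{and}\qquad|t|\le1-(1-\theta)q.\tag{2}$$
*Every such $f$ is concentrated on the six points*
$$\mathbf y\pm\Phi\,(1,1),\qquad\mathbf y\pm\Phi\,(\nu,-1),\qquad\mathbf y\pm\Phi\,(-1,\nu).\tag{3}$$
*It can be chosen to give all six points positive probability exactly when both inequalities in (2) are strict.*

*(c) The bound is attained for every $y\in\Re$ if and only if*
$$\gamma(\nu^2+1)\ge2\qquad\text{and}\qquad\rho\ge-\frac{2\theta}{1+\theta^2}.\tag{4}$$
*Both conditions hold if $\rho\ge0$. The first implies the second if $s-s_0\le p+h-s$.*

Part (a) is the first assertion of GSU. Parts (b) and (c) replace their second assertion, which by Example 1 is false as stated.

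The idea of the proof is as follows. Let $u$ be average demand minus $y$, and let $v$ be a suitable multiple of the difference between the demands. The cost is an affine function plus $KN$, and $N\le R$, where
$$N=\max\big\{|u|,\ \theta|u|+(1-\theta^2)|v|\big\},\qquad R=\sqrt{u^2+(1-\theta^2)v^2}.$$
The known moments give $\mathbb E_fR^2=\Phi^2$. Hence $\mathbb E_fN\le\Phi$, which is the bound. Equality confines demand to the points where the hexagon $N=\Phi$ meets the ellipse $R=\Phi$, and these are its six vertices.

### 3.1. The Role of the Attainment Conditions

At the four off-diagonal points of (3), one location is short while the other has a surplus. The variance of $\tilde d_1-\tilde d_2$ forces the probability of this imbalance to equal $q$. The first inequality in (2) therefore says that a probability is at most one. The second says that $|\mathbb E_fu|\le\mathbb E_f|u|$.

The GSU condition guarantees the first inequality but not the second. The gap lies in the proof of their Lemma 4, which takes the function $\sqrt{z^2+\gamma}\,\big(\sqrt{z^2+\gamma}-z\big)$ to be smallest at $z=0$, where it equals $\gamma$. This function is in fact strictly decreasing, with limit $\gamma/2$ as $z\to\infty$.

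When the bound is not attained, it cannot be approached either.

**Proposition 1.** *Under the assumptions of Theorem 1, if (2) fails at $y$, then $G(y)<\bar C(y)$.*

The proof is in Appendix A.2.

### 3.2. The Robust Inventory Level

GSU (Proposition 1) obtain their inventory rule by minimizing $\bar C$. The next result, proved in Appendix A.3, says exactly when this gives the minmax cost.

**Proposition 2.** *In addition to the assumptions of Theorem 1, let $h>0$ and $p>s_0$, and put*
$$y^*:=m+\frac{(p-h-s_0)\,\sigma}{2}\sqrt{\frac{\gamma}{h(p-s_0)}}.$$
*If (2) holds at $y^*$, then $y^*$ minimizes $G$ and the minimum is $\bar C(y^*)$. Otherwise, $\inf_yG(y)<\bar C(y^*)$.*

In Example 1 we have $y^*=103$. The minmax cost in that example is thus strictly less than the closed-form value $64$.

## 4. Conclusion

The two-location bound follows from the inequality that proves Scarf's bound, once the right Euclidean norm is chosen. Its equality case explains why there are six support points and determines when they can carry the prescribed moments. We have not computed $G(y)$ when (2) fails, and we have not treated nonnegative supports or non-identical locations.

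## Appendix A: Proofs

### A.1. Proof of Theorem 1

Define coordinates $(u,v)$ by
$$d_1=y+u+(1+\theta)v,\qquad d_2=y+u-(1+\theta)v,$$
and put
$$N:=\max\big\{|u|,\ \theta|u|+(1-\theta^2)|v|\big\},\qquad R:=\sqrt{u^2+(1-\theta^2)v^2}.$$
Subtracting the square of each entry of the maximum from $R^2$ gives the identity
$$R^2-N^2=(1-\theta^2)\min\big\{v^2,\ (|u|-\theta|v|)^2\big\}\ \ge 0.\tag{5}$$

We express the cost in these coordinates. From $2\min(a,b)=a+b-|a-b|$ and $|a+b|+|a-b|=2\max(|a|,|b|)$, we get
$$\min(d_1+d_2,2y)=2y+u-|u|,\qquad\sum_{j=1,2}\min(d_j,y)=2y+u-\max\{|u|,(1+\theta)|v|\}.$$
These terms have coefficients $-K\theta$ and $-K(1-\theta)$ in (1), so
$$C(\mathbf y,\mathbf D)=2s_0y+(p-h+s_0)u+KN.\tag{6}$$

Next we express the moments. Membership in $\mathcal F^{m\sigma\rho}$ means that the half-sum and half-difference of the demands are uncorrelated, with means $m$ and $0$ and variances $\frac{1+\rho}2\sigma^2$ and $\frac{1-\rho}2\sigma^2$. Since $\frac{1+\rho}2+\frac{1-\theta}{1+\theta}\cdot\frac{1-\rho}2=\gamma$, this is equivalent to
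$$\mathbb E_fu=t\Phi,\qquad\mathbb E_fv=\mathbb E_f[uv]=0,\qquad\mathbb E_fv^2=q\Phi^2,\qquad\mathbb E_fR^2=\Phi^2.\tag{7}$$

*Part (a).* Let $f\in\mathcal F^{m\sigma\rho}$. By (6), its expected cost is $\bar C(y)-K(\Phi-\mathbb E_fN)$. By (5), the Cauchy–Schwarz inequality and (7),
$$\mathbb E_fN\le\mathbb E_fR\le\sqrt{\mathbb E_fR^2}=\Phi.\tag{8}$$

*Part (b).* Equality holds throughout (8) exactly when $N=R=\Phi$ almost surely. By (5), $N=R$ means that $v=0$ or $|u|=\theta|v|$. In these two cases $R$ equals $|u|$ and $|v|$, respectively. Thus $f\in\mathcal F^{m\sigma\rho}$ attains the bound exactly when, almost surely,
$$(u,v)\in\{(\pm\Phi,0),\ (\pm\theta\Phi,\pm\Phi)\}.\tag{9}$$
These are the six points (3).

Suppose $f$ attains the bound. By (9) and $\mathbb E_fv^2=q\Phi^2$, the event $v\ne0$ has probability $q$. Hence $q\le1$, and
$$|t|=\frac{|\mathbb E_fu|}{\Phi}\le\frac{\mathbb E_f|u|}{\Phi}=1-q+\theta q.$$
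This is (2).

Conversely, assume (2). Take independent random signs $\varepsilon$ and $\eta$ with means $t/(1-q+\theta q)$ and $0$, respectively. Using a third independent coin, set
$$(u,v)=\begin{cases}\Phi\,(\varepsilon,\,0)&\text{with probability }1-q,\\ \Phi\,(\theta\varepsilon,\,\eta)&\text{with probability }q.\end{cases}$$
Then (9) holds, so $R=\Phi$, and $\mathbb Ev^2=q\Phi^2$. The mean of $\varepsilon$ gives $\mathbb Eu=t\Phi$, and the mean of $\eta$ gives $\mathbb Ev=\mathbb E[uv]=0$. So (7) holds, and this distribution attains the bound.

If both inequalities in (2) are strict, none of the three coins is deterministic, and all six points have positive probability. If $q=1$, every attaining distribution omits the points with $v=0$. If the second inequality is an equality, then $|\mathbb E_fu|=\mathbb E_f|u|$, so $u$ has constant sign and three points are omitted.

*Part (c).* Since $1-t^2=\gamma\sigma^2/\Phi^2$, we have $q=c\,(1-t^2)$, where
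$$c:=\frac{1-\rho}{2(1+\theta)(1+\theta\rho)}=\frac{2(1-\gamma)}{\gamma(\nu^2-1)}.$$
The second expression uses $1-\gamma=\theta(1-\rho)/(1+\theta)$ and $\nu^2-1=4\theta(1+\theta)$. Condition (2) now reads
$$c\,(1-t^2)\le1\qquad\text{and}\qquad c\,(1-\theta)(1+|t|)\le1.$$
As $y$ varies, $|t|$ takes every value in $[0,1)$. Hence (2) holds for all $y$ exactly when $c\le1$ and $2(1-\theta)c\le1$. These rearrange to the two conditions in (4), using the second and the first expression for $c$, respectively.

If $\rho\ge0$, then $c\le1/2$ and both conditions hold. If $s-s_0\le p+h-s$, then $2(1-\theta)\le1$ and the first implies the second. ∎

### A.2. Proof of Proposition 1

Suppose $G(y)=\bar C(y)$, and choose $f_k\in\mathcal F^{m\sigma\rho}$ with $\mathbb E_{f_k}N\to\Phi$. By (7) and (8),
$$\mathbb E_{f_k}(R-\Phi)^2=2\Phi\,(\Phi-\mathbb E_{f_k}R)\to0,$$
so $R^2$ is uniformly integrable along the sequence. The $f_k$ have fixed second moments, so a subsequence converges weakly to a probability distribution $f$.

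The functions $u$, $v$, $uv$, $v^2$, $R^2$ and $N$ are continuous, and each is bounded in absolute value by a constant times $1+R^2$. Their expectations therefore pass to the limit. Thus $f$ satisfies (7) and attains the bound, and (2) holds by Theorem 1(b). ∎

### A.3. Proof of Proposition 2

We have $\bar C'(y)=-(p-h-s_0)+K(y-m)/\Phi$. This vanishes at $y^*$, because $K^2-(p-h-s_0)^2=4h(p-s_0)$.

The function $G$ is finite, and it is convex because (1) is convex in $y$. It therefore has a subgradient at $y^*$. If (2) holds at $y^*$, then $G\le\bar C$ everywhere with equality at $y^*$. The subgradient must then equal $\bar C'(y^*)=0$, so $y^*$ minimizes $G$.

If (2) fails at $y^*$, Proposition 1 gives $\inf_yG(y)\le G(y^*)<\bar C(y^*)$. ∎
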